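# MULTILEVEL UZAWA ALGORITHMS OF OPTIMAL COMPLEXITY WITHOUT THE DISCRETE LBB CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Uzawa algorithms are known to converge on spaces that violate the LBB condition. We ask whether they can converge at the optimal order. For the Stokes system, we prove that the usual coarse-to-fine algorithms in general do not. Unless the solution is degenerate, they miss the optimal order for linear elements under uniform or adaptive midpoint subdivision, and for tensor product elements of every degree on uniform grids. We then construct a multilevel algorithm that is free of this obstruction. It runs the augmented Lagrangian Uzawa method on each level, with a bounded number of steps on the finest one, and combines the iterates with universal weights. For symmetric coercive saddle point problems and a sufficiently large, level-independent augmentation parameter, it converges on every dense nested family of subspaces. If the continuous problem has a shift property and the solution is regular, it attains the full approximation order of the spaces. If, in addition, the dimensions grow geometrically and an optimal elliptic solver is available, the number of arithmetic operations is proportional to the dimension of the finest space. No discrete inf-sup condition, inverse inequality, or mesh-dependent stabilization is needed.

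**Key words.** Uzawa algorithms, saddle point system, multilevel methods, LBB condition, optimal complexity, Stokes problem

**AMS subject classifications.** 65N12, 65N22, 65N30, 65N55

## 1. Introduction

In this paper, we study the accuracy and the cost of multilevel Uzawa methods on spaces that need not be stable. Bacuta [2] proposed to discretize a saddle point system by running the Uzawa algorithm at the continuous level and solving its elliptic problems on larger and larger subspaces. He proved convergence with a factor determined by the continuous problem and the inner tolerance; see also [3, 5] and the earlier adaptive algorithms [7, 12]. These Uzawa convergence factors bound the error in terms of the number of steps. They do not say whether the result is as accurate as the spaces allow.

The optimality results known to us use more structure. The cascadic algorithms of [4] and the adaptive theory of Feischl [17] assume stable pairs, and the recent analysis of the iterated penalty method in [16] is expressed through discrete stability constants. Coarsening is used in [12]. Kondratyuk and Stevenson [22] and Di Fratta, Führer, Gantner, and Praetorius [13] obtain optimal adaptive rates by keeping the pressure on a separately controlled partition. Stabilized methods [11] add mesh-dependent terms to the equations.

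We prove two main results. The first (Theorems 4.2 and 4.4) is that elliptic solves and Uzawa updates are enough to obtain the optimal order in linear complexity, without any discrete stability condition. It requires a shift property of the continuous problem and, for the operation count, an optimal elliptic solver on a geometric hierarchy. The second (Theorems 6.1 and 6.2) is that the coarse-to-fine algorithms of [2] cannot achieve this on some of the most common finite element spaces, whatever their tolerances and level change criteria.

Several ingredients have a history. The closest precursor is the penalty and extrapolation method of Falk and King [15], which combines penalized Stokes solutions on a single space. Spectral filters are standard in regularization theory [14], and our weights are related to the incomplete polynomials of Lorentz [25]. The telescoping over levels follows the idea of the combination technique [20]. Our lower bounds exploit the rigidity responsible for volume locking [1] and for the poor approximation by smooth splines on meshes with few directions [9].

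We use the framework of [2]. Let $V$ and $P$ be real Hilbert spaces with inner products $a(\cdot,\cdot)$ and $(\cdot,\cdot)$ and norms $|\cdot|$ and $\|\cdot\|$. Let $b$ be a bilinear form on $V\times P$ such that, for some $0<m\le M$,

$$m\|q\|\le \sup_{v\in V}\frac{b(v,q)}{|v|}\le M\|q\|,\qquad q\in P. \tag{1.1}$$

Define $A:V\to V^*$ and $B:V\to P$ by $\langle Au,v\rangle=a(u,v)$ and $(Bv,q)=b(v,q)$. For $f\in V^*$ and $g\in P$, we denote by $x=(u,p)$ the unique solution of

$$Au+B^*p=f,\qquad Bu=g. \tag{1.2}$$

The Schur complement $S=BA^{-1}B^*$ is symmetric, with spectrum in $[m^2,M^2]$; see [2, Lemma 2.1].

In section 2, we study the augmented Lagrangian Uzawa method on an arbitrary pair of subspaces. In section 3, we estimate linear combinations of its iterates and construct the weights. The multilevel algorithm is analyzed in section 4 and applied to the Stokes system in section 5. Section 6 treats coarse-to-fine algorithms.

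## 2. The augmented Lagrangian Uzawa algorithm on arbitrary subspaces

We fix a parameter $\rho\ge 2/m^2$ and set $\kappa=(1+\rho M^2)^{1/2}$. On $H=V\times P$ we use the norm

$$\|(v,q)\|_\rho^2=\rho|v|^2+\|q\|^2 .$$

Let $V_h\subset V$ and $P_h\subset P$ be any closed subspaces, with orthogonal projections $\Pi_h$ and $Q_h$. We write $H_h=V_h\times P_h$, and $d_h(y)$ for the distance from $y$ to $H_h$ in this norm. The choice $P_h=P$, which corresponds to the pressure update of [2, section 6], is allowed.

For $y=(w,q)\in H$, we define $G_hy=(v,r)\in H_h$ by

$$\begin{aligned} a(v,z)+b(z,r)&=\langle f,z\rangle,\qquad z\in V_h,\\ r&=Q_h\big(q+\rho(Bv-g)\big).\end{aligned}\tag{2.1}$$

Eliminating $r$ leaves a symmetric positive definite problem for $v$, whose form lies between $a$ and $\kappa^2a$. The map $G_h$ is affine and does not depend on $w$. We denote its linear part by $E_h$, and the second component of $E_h(w,q)$ by $T_hq$. When $H_h=H$, the index $h$ is omitted.

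**Lemma 2.1.** *The following statements hold.*

(i) *$T_h$ is symmetric, $0\le T_h\le I$, and $\|E_h(w,q)\|_\rho\le\|q\|$.*

(ii) *$T=(I+\rho S)^{-1}$ and $\|T\|\le 1/3$.*

(iii) *For all $y\in H$,*

$$\|G_hy-Gy\|_\rho\le\kappa\, d_h(Gy),\qquad \|E_hy-Ey\|_\rho\le\kappa\, d_h(Ey).$$

*Proof.* Let $(v,r)=E_h(w,q)$, so that (2.1) holds with $f=0$ and $g=0$. Then $v=-\Pi_hA^{-1}B^*r$, and hence

$$T_h=(I+\rho S_h)^{-1}Q_h,\qquad S_h=Q_hB\Pi_hA^{-1}B^*Q_h .$$

The operator $S_h$ is symmetric, nonnegative, and commutes with $Q_h$. Testing the two equations with $\rho v$ and $r$ gives

$$\rho|v|^2+\|r\|^2=(q,r). \tag{2.2}$$

These facts, with $\rho m^2\ge2$, prove (i) and (ii).

For (iii), let $(v,r)=Gy$ and $(v_h,r_h)=G_hy$, and put

$$(\xi,\zeta)=(v_h-\Pi_hv,\ r_h-Q_hr),\qquad (v',r')=(v-\Pi_hv,\ r-Q_hr).$$

Subtracting the equations, we find $\zeta=\rho Q_hB(\xi-v')$ and $a(\xi,z)+b(z,\zeta)=b(z,r')$ for $z\in V_h$. Therefore,

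$$\|(\xi,\zeta)\|_\rho^2=\rho\, b(\xi,r')-\rho\, b(v',\zeta)\le \sqrt\rho\, M\,\|(\xi,\zeta)\|_\rho\,\|(v',r')\|_\rho .$$

The two pairs are orthogonal in $H$, and $\|(v',r')\|_\rho=d_h(Gy)$. This gives the first estimate. The second is the case $f=0$, $g=0$. ∎

The following is the method of Fortin and Glowinski [18], with the relaxation parameter equal to $\rho$.

**Algorithm 2.2** (ALUM on $H_h$). *Set $x_0^h=0$. For $i=0,1,\dots$, compute*

$$x_{i+1}^h=G_hx_i^h,\qquad y_i^h=x_{i+1}^h-x_i^h .$$

The increments satisfy $y_i^h=E_hy_{i-1}^h$. At the continuous level, $Gx=x$, so the iterates $x_i=(u_i,p_i)$ satisfy $p-p_i=T^ip$. By Lemma 2.1,

$$x=\sum_{i\ge0}y_i,\qquad \|y_i\|_\rho\le\|T^{i-1}(I-T)p\|\le3^{1-i}\|p\|\quad(i\ge1). \tag{2.3}$$

The subspaces will enter our estimates only through the finite quantity

$$D_h=\sum_{i\ge0}2^i\,d_h(y_i). \tag{2.4}$$

It measures how well $H_h$ approximates the *continuous* Uzawa sequence.

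To bound it for a family $H_l=V_l\times P_l$, $l=0,1,\dots$, we consider Banach spaces $X$ and $Y$, continuously embedded in $V$ and $P$. We give $Z=X\times Y$ the norm $\|v\|_X+\|q\|_Y$ and introduce a regularity assumption and an approximation assumption.

**(R)** For $f=0$ and every $g\in Y$, the solution of (1.2) belongs to $Z$ and has norm at most $C_R\|g\|_Y$.

**(A)** There are $s>0$ and $C_A$ such that, for all $l$ and all $(v,q)\in Z$,

$$\operatorname{dist}(v,V_l)+\operatorname{dist}(q,P_l)\le C_A2^{-sl}\|(v,q)\|_Z .$$

Neither assumption relates $V_l$ to $P_l$. We set $\rho_0=\max\{1,\,2/m^2,\,5C_R\}$.

**Lemma 2.3.** *Assume* (R), (A), *$\rho\ge\rho_0$, and $x\in Z$. Then $D_l\le 3\sqrt\rho\,C_A2^{-sl}\|x\|_Z$.*

*Proof.* The pressure corresponding to the data $(0,g)$ is $-S^{-1}g$. Hence $(\rho S)^{-1}$ has norm at most $1/5$ on $Y$ and at most $1/2$ on $P$. The series $T=\sum_{j\ge1}(-1)^{j-1}(\rho S)^{-j}$ converges on both spaces, and the norm of $T$ on $Y$ is at most $1/4$.

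For $i\ge1$, the difference $x_i-x$ solves (1.2) with the data $0$ and

$$(p_i-p_{i-1})/\rho=T^{i-1}(I-T)p/\rho .$$

By (R), $\|x_i-x\|_Z\le4^{-i}\|x\|_Z$, and this also holds for $i=0$. Thus $\|y_i\|_Z\le\frac54\,4^{-i}\|x\|_Z$. We apply (A) to each term of (2.4) and sum. ∎

## 3. Linear combinations of Uzawa iterates

For an unstable pair, the spectrum of $T_h$ can come arbitrarily close to $1$. We therefore need estimates that hold on all of $[0,1]$. Let

$$\mathbb D=\{z\in\mathbb C:|z|\le 2/3\},\qquad \Gamma=\mathbb D\cup[0,1],$$

and let $\|\cdot\|_\Gamma$ be the supremum norm on $\Gamma$.

**Lemma 3.1.** *For every real polynomial $\Psi(z)=\sum_n\psi_nz^n$,*

$$\Big\|\sum_n\psi_n(y_n^h-y_n)\Big\|_\rho\le5\kappa\,\|\Psi\|_\Gamma\,D_h .$$

*Proof.* Let $\delta_0=G_h0-G0$ and $\delta_i=(E_h-E)y_{i-1}$ for $i\ge1$. Lemma 2.1 gives $\|\delta_i\|_\rho\le\kappa d_h(y_i)$. By induction, $y_n^h-y_n=\sum_{i\le n}E_h^{n-i}\delta_i$, so that

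$$\sum_n\psi_n(y_n^h-y_n)=\sum_i\Psi^{[i]}(E_h)\delta_i,\qquad \Psi^{[i]}(z)=\sum_{n\ge i}\psi_nz^{n-i}. \tag{3.1}$$

Cauchy's estimate on $\mathbb D$ yields

$$|\psi_n|\le(3/2)^n\|\Psi\|_\Gamma . \tag{3.2}$$

For $z\in\Gamma$ with $|z|\ge2/3$, it follows that

$$|\Psi^{[i]}(z)|=\Big|z^{-i}\Psi(z)-\sum_{n<i}\psi_nz^{n-i}\Big|\le(i+1)(3/2)^i\|\Psi\|_\Gamma .$$

By the maximum principle, this bound holds on all of $\Gamma$. Next,

$$\Psi^{[i]}(E_h)(w,q)=\psi_i\,(w,q)+E_h\big(0,\Psi^{[i+1]}(T_h)q\big).$$

Lemma 2.1(i) and the spectral theorem now give

$$\|\Psi^{[i]}(E_h)\|\le\big(1+\tfrac32(i+2)\big)(3/2)^i\|\Psi\|_\Gamma\le5\cdot2^i\|\Psi\|_\Gamma .$$

Inserting this in (3.1) proves the lemma. ∎

The ordinary iterate $x_n^h$ corresponds to $1+z+\dots+z^{n-1}$, whose norm on $\Gamma$ is $n$. For a multilevel method, even bounded norms are not sufficient. We need polynomials that approximate $1/(1-z)$ on $\mathbb D$ and *converge rapidly on all of $\Gamma$*, so that their differences can be evaluated on coarse spaces.

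**Lemma 3.2.** *There are real polynomials $\Phi_n$, $n\ge1$, with $\deg\Phi_n<25n$ and $\Phi_n(0)=1$, a bounded function $\varphi$ on $\Gamma$, and absolute constants $C,c>0$ such that*

$$\|\Phi_n-\varphi\|_\Gamma\le Ce^{-c\sqrt n},\qquad \max_{z\in\mathbb D}\Big|\Phi_n(z)-\frac1{1-z}\Big|\le C3^{-n}. \tag{3.3}$$

*Proof.* Fix a function $\chi:\mathbb R\to[0,1]$ of Gevrey class $2$, that is, $|\chi^{(j)}|\le C^{j+1}(j!)^2$ for all $j$, with $\chi=1$ for $t\le0.98$ and $\chi=0$ for $t\ge0.99$. Put $\varphi(t)=\chi(t)/(1-t)$ on $[0,1)$, $\varphi(1)=0$, and $\varphi(z)=1/(1-z)$ on $\mathbb D$.

The periodic function $\theta\mapsto\varphi((1+\cos\theta)/2)$ is of Gevrey class $2$, so its $j$th Fourier coefficient is $O(e^{-c\sqrt j})$. Let $\pi_n$ be the Chebyshev expansion of $\varphi$ on $[0,1]$, truncated at degree $n$. After decreasing $c$, we have

$$|\pi_n-\varphi|\le Ce^{-c\sqrt n}\ \text{ on }[0,1],\qquad |\pi_n|\le C7^n\ \text{ on }\mathbb D. \tag{3.4}$$

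For the second bound, we used that the three-term recurrence bounds the $j$th Chebyshev polynomial by $7^j$ at points of modulus at most $3$.

Next, consider

$$J_n(t)=\sum_{j=n}^{2n-1}\binom{2n-1}{j}t^j(1-t)^{2n-1-j}.$$

We have $J_n(t)+J_n(1-t)=1$, and $0\le J_n\le1$ on $[0,1]$. The binomial coefficients in the sum add up to $4^{n-1}$. Hence, for complex $t$ with $|t|\le|1-t|$,

$$|J_n(t)|\le|t|\,|4t(1-t)|^{n-1}.$$

Set $\Lambda_n(z)=J_n(z^{12})$. Since $(2/3)^{12}<1/100$ and $0.98^{12}>3/4$, we obtain

$$|\Lambda_n|\le24^{-n}\ \text{ on }\mathbb D,\qquad 0\le1-\Lambda_n(t)\le12(1-t)(3/4)^{n-1}\ \text{ on }[0.98,1]. \tag{3.5}$$

We define

$$\Phi_n(z)=\frac{1-\Lambda_n(z)}{1-z}+\Lambda_n(z)\pi_n(z).$$

Because $\Lambda_n(1)=1$ and $\Lambda_n(0)=0$, this is a polynomial of degree less than $25n$ with $\Phi_n(0)=1$. On $\mathbb D$ and on $[0,1)$, respectively,

$$\Phi_n-\frac1{1-z}=\Lambda_n\Big(\pi_n-\frac1{1-z}\Big),\qquad \Phi_n-\varphi=\frac{(1-\Lambda_n)(1-\chi)}{1-t}+\Lambda_n(\pi_n-\varphi).$$

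Thus (3.3) follows from (3.4) and (3.5). ∎

**Lemma 3.3.** *If $\Phi_n(z)=\sum_i\phi_{n,i}z^i$, then, with an absolute constant $C$,*

$$\Big\|x-\sum_i\phi_{n,i}y_i\Big\|_\rho\le C3^{-n}\|p\|.$$

*Proof.* We have $\phi_{n,0}=1$. By (3.3) and Cauchy's estimate, $|1-\phi_{n,i}|\le C3^{-n}(3/2)^i$ for all $i\ge1$. The claim follows from (2.3). ∎

## 4. The multilevel combination Uzawa method

Define

$$\Psi_0=\Phi_1,\qquad \Psi_j=\Phi_{(j+1)^3}-\Phi_{j^3}\quad(j\ge1),\qquad K_j=25(j+1)^3,$$

and write $\Psi_j(z)=\sum_{i<K_j}\psi_{j,i}z^i$. The weights $\psi_{j,i}$ are independent of the problem, the spaces, and $\rho$. By (3.3),

$$\|\Psi_j\|_\Gamma\le Ce^{-cj^{3/2}}. \tag{4.1}$$

### 4.1. Exact solves

**Algorithm 4.1** (multilevel combination Uzawa method (MCUM)). *Let $H_0,\dots,H_L$ be given. For $j=0,\dots,L$, perform $K_j$ steps of Algorithm 2.2 on $H_{L-j}$, and set*

$$\hat x_L=\sum_{j=0}^L\ \sum_{i<K_j}\psi_{j,i}\,y_i^{L-j}. \tag{4.2}$$

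The finest level receives $25$ steps, regardless of $L$.

**Theorem 4.2.** *Let $\rho\ge2/m^2$, let $x$ solve* (1.2), *and let $\hat x_L$ be produced by the MCUM.*

(i) *For arbitrary closed subspaces $V_l$ and $P_l$, and with absolute constants $C,c>0$,*

$$\|x-\hat x_L\|_\rho\le C\kappa\sum_{j=0}^Le^{-cj^{3/2}}D_{L-j}+C3^{-(L+1)^3}\|p\|.$$

(ii) *If the spaces $H_l$ are nested and their union is dense in $H$, then $\hat x_L\to x$ for all data $f$ and $g$.*

(iii) *If* (R) *and* (A) *hold, $\rho\ge\rho_0$, and $x\in Z$, then*

$$\|x-\hat x_L\|_\rho\le C\,2^{-sL}\|x\|_Z, \tag{4.3}$$

*where $C$ depends only on $\rho$, $M$, $s$, $C_A$, and the embedding of $Y$ in $P$.*

*Proof.* Let $n=(L+1)^3$. Since $\Psi_0+\dots+\Psi_L=\Phi_n$,

$$\hat x_L-x=\sum_{j=0}^L\sum_i\psi_{j,i}\big(y_i^{L-j}-y_i\big)+\Big(\sum_i\phi_{n,i}y_i-x\Big).$$

Lemma 3.1, (4.1), and Lemma 3.3 give (i).

In case (ii), $d_l(y_i)\to0$ for each $i$. By (2.3) and dominated convergence, the sequence $D_l$ is bounded and tends to zero. So does the right-hand side in (i).

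Part (iii) follows from (i), Lemma 2.3, and the convergence of $\sum_je^{-cj^{3/2}}2^{sj}$. ∎

*Remark* 4.3. In this generality, (R) cannot be omitted. Let $Y_l\subset P$ be nested finite-dimensional spaces, and let $Y$ consist of all $q$ for which

$$\|q\|_Y=\|q\|+\sup_l2^{sl}\operatorname{dist}(q,Y_l)<\infty .$$

Take $X=A^{-1}B^*Y$ with the transported norm, $V_l=A^{-1}B^*Y_l$, and $P_l=P$. Then (A) holds. For $g=0$, every linear combination of the Uzawa pressures on levels up to $L$ lies in $BV_L=SY_L$. If such combinations satisfy (4.3) for all solutions $(0,p)$ with $p\in Y$, then $\operatorname{dist}(S^{-1}p,Y_L)\le Cm^{-2}2^{-sL}\|p\|_Y$. Thus $S^{-1}$ is bounded on $Y$, which here is (R).

### 4.2. Inexact solves and complexity

We now replace the exact solution of (2.1) by an iterative process, under the following assumption.

**(S)** The spaces $H_l$ are nested, and $N_l=\dim H_l$ is comparable to $\sigma^l$ for some $\sigma>1$. For $y,y'\in H_l$, applying $n$ cycles of the process with initial guess $y'$ returns an element of $H_l$ within $C_S2^{-n}\|y'-G_ly\|_\rho$ of $G_ly$. One cycle, the formation of a right-hand side, and the embedding of $H_{l-1}$ in $H_l$ each cost $O(N_l)$ operations.

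**Algorithm 4.4** (inexact MCUM). *Fix an integer $\mu\ge1$ and put $\tilde x_i^{-1}=0$ for all $i$. For $l=0,\dots,L$, with $j=L-l$, set $\tilde x_0^l=0$. For $i=1,\dots,K_j$, compute $\tilde x_i^l$ by $\mu K_j$ cycles for $G_l\tilde x_{i-1}^l$, with initial guess $\tilde x_i^{l-1}$. Define $\tilde x_L$ by* (4.2), *with $\tilde x_{i+1}^l-\tilde x_i^l$ in place of $y_i^l$.*

**Theorem 4.5.** *Assume* (R), (A), (S), *and $\rho\ge\rho_0$. There are $\mu$ and $C$, independent of $L$ and of the solution $x\in Z$, such that*

$$\|x-\tilde x_L\|_\rho\le C\,2^{-sL}\|x\|_Z .$$

*Given the weights, Algorithm 4.4 uses at most $CN_L$ arithmetic operations.*

*Proof.* We may assume $\|x\|_Z=1$. We show by induction on $l$ that, for $\mu$ large enough,

$$\|\tilde x_i^l-x_i^l\|_\rho\le2^{-K_{L-l}}\,2^{-sl},\qquad 0\le i\le K_{L-l}. \tag{4.4}$$

By Lemma 2.1,

$$\|x_i^l-x_i\|_\rho\le\|x_{i-1}^l-x_{i-1}\|_\rho+\kappa d_l(x_i).$$

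Since $d_l(x_i)\le D_l$, this gives $\|x_i^l-x_i\|_\rho\le\kappa iD_l$.

Write $K=K_{L-l}$. For $l\ge1$ and $i\le K$, the induction hypothesis and Lemma 2.3 imply

$$\|\tilde x_i^{l-1}-x_i^l\|_\rho\le2^{-s(l-1)}+\kappa K(D_{l-1}+D_l)\le C_1K2^{-sl},$$

with $C_1$ independent of $\mu$, $l$, and $L$. The last bound also holds for $l=0$, because $\|x_i\|_\rho\le2\|x\|_\rho$.

Let $e_i=\|\tilde x_i^l-x_i^l\|_\rho$ and $\theta=C_S2^{-\mu K}$. Since $\|G_l\tilde x_{i-1}^l-x_i^l\|_\rho\le e_{i-1}$, assumption (S) yields

$$e_i\le e_{i-1}+\theta\big(C_1K2^{-sl}+e_{i-1}\big),\qquad e_0=0 .$$

Hence $e_i\le C_1K^2\theta(1+\theta)^K2^{-sl}$ for $i\le K$. We fix $\mu$ so large that $K\theta\le1$ and $3C_1K^2\theta\le2^{-K}$ for every $K\ge25$. This proves (4.4).

By (3.2), $\sum_i|\psi_{j,i}|\le2(3/2)^{K_j}\|\Psi_j\|_\Gamma$. Together with (4.4) and (4.1), this gives

$$\|\tilde x_L-\hat x_L\|_\rho\le4\sum_{j=0}^L\|\Psi_j\|_\Gamma\,2^{-s(L-j)}\le C2^{-sL}.$$

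The error estimate follows from (4.3). The number of operations is bounded by

$$C\mu\sum_{j=0}^LK_j^2N_{L-j}\le CN_L\sum_{j\ge0}(j+1)^6\sigma^{-j}\le CN_L. \qquad ∎$$

## 5. Applications to the Stokes system

On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, we consider

$$-\Delta u-\nabla p=f,\qquad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{5.1}$$

This is (1.2) with $V=H_0^1(\Omega)^d$, $P=L_0^2(\Omega)$, $a(u,v)=(\nabla u,\nabla v)$, $B=\operatorname{div}$, and $g=0$. Condition (1.1) holds with $M=1$; see [19].

In this section, $\Omega\subset\mathbb R^2$ is a polygon. We fix a degree $k\ge1$ and a number $0<\beta<1/2$. With $r$ the distance to the set of corners, let $\mathcal K_\gamma^j$ be the space with squared norm $\sum_{|\alpha|\le j}\|r^{|\alpha|-\gamma}\partial^\alpha v\|^2$. We take

$$X=(\mathcal K_{1+\beta}^{k+1})^2\cap V,\qquad Y=\mathcal K_\beta^k\cap P,$$

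and we use two known results.

The first is the weighted shift theorem. For $f\in(\mathcal K_{\beta-1}^{k-1})^2$ and a prescribed divergence $g\in Y$, the Stokes solution satisfies

$$\|(u,p)\|_Z\le C\big(\|f\|_{\mathcal K_{\beta-1}^{k-1}}+\|g\|_Y\big). \tag{5.2}$$

This is the Kondratiev theory [23, Chapter 6], combined with the absence of corner exponents with real part in $[0,1/2]$; see [24, section 5.1] and also [21].

The second concerns graded meshes. We start from a triangulation in which no triangle contains two corners of $\Omega$. Each refinement divides every triangle into four by joining one point on each edge. This point is the midpoint, unless the edge ends at a corner, in which case its distance from the corner is $2^{-k/\beta}$ times the edge length. Let $V_l\subset V$ be the continuous piecewise polynomial fields of degree $k$ after $l$ refinements. By [6],

$$\operatorname{dist}(v,V_l)\le C2^{-kl}\|v\|_X,\qquad v\in X. \tag{5.3}$$

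We let $P_l$ be the discontinuous piecewise polynomials of degree $k-1$ with zero mean. Since $\operatorname{div}V_l\subset P_l$, no pressure projection has to be computed. For $k=1$, this is the unstable $P_1$–$P_0$ pair.

**Theorem 5.1.** *There is $\rho_0=\rho_0(\Omega,k,\beta)$ such that, for every fixed $\rho\ge\rho_0$ and every $f\in H^{k-1}(\Omega)^2$, the MCUM satisfies*

$$|u-\hat u_L|+\|p-\hat p_L\|\le CN_L^{-k/2}\|f\|_{H^{k-1}},$$

*with $C$ independent of $L$ and $f$. Suppose also that the Laplacian on $V_l$ has a symmetric positive definite preconditioner of cost $O(N_l)$ with uniformly bounded condition number. Then the inexact MCUM attains the same order in $O(N_L)$ operations, given the load vectors.*

*Proof.* Estimate (5.2) gives (R) and $\|x\|_Z\le C\|f\|_{H^{k-1}}$. It also shows that each $q\in Y$ equals $\operatorname{div}w$ with $\|w\|_X\le C\|q\|_Y$. Then $\operatorname{dist}(q,P_l)\le\operatorname{dist}(w,V_l)$, so (5.3) gives (A) with $s=k$. Since $N_l$ is comparable to $4^l$, Theorem 4.2 proves the first claim.

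The form $a(v,z)+\rho(\operatorname{div}v,\operatorname{div}z)$ lies between $a$ and $(1+\rho)a$. Hence a fixed number of preconditioned Richardson steps halves the velocity error in its energy norm. Defining the pressure by the second equation of (2.1), we obtain (S) with $C_S=\kappa$. Theorem 4.5 proves the second claim. ∎

For $k=1$, the multigrid V-cycle provides such a preconditioner [10].

## 6. Coarse-to-fine Uzawa algorithms for the Stokes system

We now consider algorithms that carry a single pressure through a sequence of nested spaces. We assume only that $u_n\in V$ and

$$p_0=0,\qquad p_n=p_{n-1}+\alpha_n\operatorname{div}u_n,\qquad \alpha_n>0,\qquad t_n:=\sum_{j=1}^n\alpha_j\to\infty. \tag{6.1}$$

The way in which $u_n$ and its mesh are produced is irrelevant. Thus (6.1) covers Algorithms 6.1 and 6.3 of [2] started from zero pressure, their augmented Lagrangian versions, and the update of [7] for discontinuous pressures.

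Let $\omega\subset\Omega\subset\mathbb R^2$ be an open triangle with unit edge directions $\tau_1,\tau_2,\tau_3$. We call a finite partition of $\omega$ *three-directional* if it consists of triangles with edges in these directions. Hanging nodes are allowed. Repeated subdivision of arbitrarily selected triangles into four by their edge midpoints produces such partitions. We denote by $\Theta$ a stream function of $u$ on $\omega$.

**Theorem 6.1.** *Let $(u,p)$ solve* (5.1) *with $f\in L^2(\Omega)^2$, and assume that $\partial_{\tau_1}\partial_{\tau_2}\partial_{\tau_3}\Theta\not\equiv0$ on $\omega$. Let $(u_n,p_n)$ satisfy* (6.1), *where $u_n|_\omega$ is continuous and piecewise linear on nested three-directional partitions $\mathcal T_n$. If $u_n\to u$ in $L^2(\omega)^2$, then there is $c>0$ such that*

$$\|p-p_n\|\ge c\,t_n\,(\#\mathcal T_n)^{-1/2}\qquad\text{for all large }n .$$

*Proof.* Let $\nu$ be a unit vector normal to $\tau_3$. Since $\nu\cdot u=\pm\partial_{\tau_3}\Theta$, we can choose $\eta\in C_0^\infty(\omega)$ such that the functional

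$$\ell(v)=\int_\omega(\nu\cdot v)\,\partial_{\tau_1}\partial_{\tau_2}\eta$$

satisfies $\ell(u)\ne0$.

Let $v$ be continuous and piecewise linear on a three-directional partition $\mathcal T$. Across an interface $e$ with unit normal $\nu_e$, the jump of its gradient has the form $[\nabla v]=j_e\otimes\nu_e$. In particular, $[\operatorname{div}v]=j_e\cdot\nu_e$. Two integrations by parts give

$$\ell(v)=\sum_e(\tau_1\cdot\nu_e)(\tau_2\cdot\nu_e)\int_e(\nu\cdot j_e)\,\eta .$$

Interfaces parallel to $\tau_1$ or $\tau_2$ contribute nothing. On the others we may take $\nu_e=\nu$, and so

$$\ell(v)=(\tau_1\cdot\nu)(\tau_2\cdot\nu)\sum_{e\parallel\tau_3}\int_e[\operatorname{div}v]\,\eta. \tag{6.2}$$

By interior regularity, $\eta p\in H^1(\omega)$, and this function has no jumps. Put $F=\eta(\operatorname{div}v-p)$. Every triangle $K\in\mathcal T$ is similar to $\omega$, and $\operatorname{div}v$ is constant on it. From (6.2), the scaled trace inequality in $L^1$, and the Cauchy–Schwarz inequality, we obtain

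$$\begin{aligned}|\ell(v)|&\le\sum_K\|F\|_{L^1(\partial K)}\le C\sum_K\big(h_K^{-1}\|F\|_{L^1(K)}+\|\nabla F\|_{L^1(K)}\big)\\ &\le C(\#\mathcal T)^{1/2}\|\operatorname{div}v-p\|+C\|\eta\nabla p\|_{L^1(\omega)},\end{aligned}\tag{6.3}$$

where $h_K=\operatorname{diam}K$ and $C$ depends only on $\omega$ and $\eta$.

We apply (6.3) to $w_n=\sum_{j\le n}\alpha_ju_j$, which is piecewise linear on $\mathcal T_n$ and satisfies $\operatorname{div}w_n=p_n$. Since $\ell(u_j)\to\ell(u)$ and $t_n\to\infty$, we have $\ell(w_n)/t_n\to\ell(u)\ne0$. The last term of (6.3) is independent of $n$, and the theorem follows. ∎

For tensor product elements, the loss occurs for every degree and in every dimension. We write $u^1,\dots,u^d$ for the components of $u$.

**Theorem 6.2.** *Let $d\ge2$, $k\ge1$, and let $\omega\subset\Omega$ be an open cube parallel to the axes. Assume that the solution of* (5.1) *satisfies $u\in H^{k+1}(\omega)^d$, $p\in H^k(\omega)$, and $\partial_1^{k+1}u^1\not\equiv0$ on $\omega$. Let $(u_n,p_n)$ satisfy* (6.1), *where $u_n|_\omega$ is continuous and piecewise of degree at most $k$ in each variable, on nested uniform grids of width $h_n\to0$. If $\|u-u_n\|_{H^1(\omega)}=o(h_n^{k-1})$, then there is $c>0$ such that*

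$$\|p-p_n\|\ge c\,t_n\,h_n^k\qquad\text{for all large }n .$$

*Proof.* Let $\bar\partial$ denote the derivative $\partial_1^k$ taken cell by cell. For a piecewise polynomial, it does not change when the grid is refined. Choose $\eta\in C_0^\infty(\omega)$ with $\int\eta\,\partial_1^{k+1}u^1\ne0$.

We have $\bar\partial\partial_1u_n^1=0$. For $i\ge2$, the function $\bar\partial u_n^i$ is continuous across faces normal to the $i$th axis. Hence

$$\int_\omega\eta\,\bar\partial\operatorname{div}u_n=-\sum_{i\ge2}\int_\omega\partial_i\eta\,\bar\partial u_n^i .$$

On each cell, we compare $u$ with a polynomial of degree $k$ and $p$ with a polynomial of degree $k-1$. The Bramble–Hilbert lemma and inverse inequalities give

$$\begin{aligned}\|\bar\partial u_n-\partial_1^ku\|_{L^2(\omega)}&\le Ch_n^{1-k}\|u-u_n\|_{H^1(\omega)}+Ch_n\|u\|_{H^{k+1}(\omega)}\to0,\\ \|\bar\partial p_n\|_{L^2(\omega)}&\le Ch_n^{-k}\|p-p_n\|+C\|p\|_{H^k(\omega)}.\end{aligned}\tag{6.4}$$

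By the first line and $\operatorname{div}u=0$,

$$\int_\omega\eta\,\bar\partial\operatorname{div}u_n\to\sum_{i\ge2}\int_\omega\eta\,\partial_1^k\partial_iu^i=-\int_\omega\eta\,\partial_1^{k+1}u^1\ne0 .$$

By (6.1), $t_n^{-1}\int_\omega\eta\,\bar\partial p_n$ has the same limit. The second line of (6.4) completes the proof. ∎

In both settings, the velocity and the pressure cannot both converge at the optimal order. If $\alpha_n$ is constant and the number of elements grows by at most a fixed factor per step, the loss is at least logarithmic in that number.

Theorem 6.1 applies to the spaces of Theorem 5.1 with $k=1$, with $\omega$ any mesh triangle that does not touch a corner. The MCUM escapes the obstruction because its weights have both signs. Its effective relaxation parameters on level $L-j$ are $\rho\psi_{j,i}$, and their sum $\rho\Psi_j(1)$ decays rapidly with $j$.

Failure of the LBB condition is not by itself the cause of the loss. Let $\Omega=(0,1)^2$ be divided into squares of side $2^{-l}$, each cut by both diagonals, and let $V_l\subset V$ be the continuous piecewise linear fields. The pairs $(V_l,\operatorname{div}V_l)$ are not uniformly stable [26], yet the following holds.

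**Proposition 6.3.** *For these spaces and $P_l=P$, let $x^{(0)}=0$ and $x^{(l)}=G_lx^{(l-1)}$ for $l\ge1$. If $\rho$ is sufficiently large and fixed, and the solution of* (5.1) *lies in $H^2(\Omega)^2\times H^1(\Omega)$, then*

$$\|x-x^{(l)}\|_\rho\le C2^{-l}\big(\|u\|_{H^2}+\|p\|_{H^1}\big).$$

*Proof.* Let $W_l\subset P$ consist of the functions that are constant on each triangle and whose values on the two pairs of opposite triangles of each square have equal sums. Direct computation gives $\operatorname{div}V_l\subset W_l$ and $W_{l-1}\subset W_l$. We claim that

$$\text{each }q\in W_{l-1}\text{ equals }\operatorname{div}w\text{ for some }w\in V_l\text{ with }|w|\le C_*\|q\|. \tag{6.5}$$

We use the classical macroelement construction; see [8] and [19, Chapter II]. Choose $w_0\in V$ with $\operatorname{div}w_0=q$ and $|w_0|\le\|q\|/m$. Take a bilinear quasi-interpolant of $w_0$ on the squares of level $l-1$. Correct its fluxes by normal multiples of the fine bilinear nodal functions at the midpoints of the coarse edges. The result $w_1$ has the same coarse edge fluxes as $w_0$, and $|w_1|\le C\|q\|$.

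In a coarse square, the means of $q$ over the four fine squares have zero alternating sum. The same is true for the divergence of each constituent of $w_1$. The four means of $q-\operatorname{div}w_1$ therefore have zero sum and zero alternating sum. They can be removed by a vector multiple of the fine bilinear nodal function at the center of the coarse square. We interpolate the resulting field in $V_l$, which preserves the means of its divergence over the fine squares. The remaining defect belongs to $W_l$ and has zero mean on each fine square, so it is removed by changing the nodal values at the centers of these squares. All corrections are local and bounded, which proves (6.5).

For $q$ and $w$ as in (6.5), let $(v,r)=E_l(0,q)$. By (2.2),

$$\rho|v|^2+\|r\|^2=b(w,r)=-a(v,w)\le\rho|v|^2+\frac{|w|^2}{4\rho}.$$

Thus $\|T_lq\|\le\|q\|/4$ for $q\in W_{l-1}$, provided $\rho\ge4C_*^2$.

The pressure $p^{(l-1)}$ belongs to $W_{l-1}$, and

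$$x^{(l)}-x=E_l(x^{(l-1)}-x)+(G_lx-x).$$

Splitting $p^{(l-1)}-p$ by orthogonal projection onto $W_{l-1}$ and using Lemma 2.1, we get

$$\|p^{(l)}-p\|\le\tfrac14\|p^{(l-1)}-p\|+\operatorname{dist}(p,W_{l-1})+\kappa d_l(x).$$

The last two terms are at most $C2^{-l}(\|u\|_{H^2}+\|p\|_{H^1})$, so the pressure estimate follows by induction. Finally, $\|x^{(l)}-x\|_\rho\le\|p^{(l-1)}-p\|+\kappa d_l(x)$. ∎

## 7. Conclusion

Convergence of a multilevel Uzawa algorithm without the LBB condition does not imply optimal accuracy. On standard linear and tensor product spaces, a coarse-to-fine iteration accumulates a pressure error that grows with the sum of its relaxation parameters. The MCUM avoids this by iterating longest on the coarsest spaces and combining the results with fixed weights. Under (R), (A), and (S), and for $\rho\ge\rho_0$, it has optimal order and linear complexity, with no compatibility condition between the two families of spaces.

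The results are asymptotic. We have not optimized the weights, which can be large, and our operation count refers to exact arithmetic. The hierarchy in section 4 is prescribed, and an adaptive version remains to be found. Theorem 6.1 does not cover the bisection meshes used in [7], and Proposition 6.3 indicates that they may behave differently.

## References

[1] I. Babuška and M. Suri, *Locking effects in the finite element approximation of elasticity problems*, Numer. Math., 62 (1992), pp. 439–463.

[2] C. Bacuta, *A unified approach for Uzawa algorithms*, SIAM J. Numer. Anal., 44 (2006), pp. 2633–2649.

[3] C. Bacuta, *Schur complements on Hilbert spaces and saddle point systems*, J. Comput. Appl. Math., 225 (2009), pp. 581–593.

[4] C. Bacuta, *Cascadic multilevel algorithms for symmetric saddle point systems*, Comput. Math. Appl., 67 (2014), pp. 1905–1913.

[5] C. Bacuta and P. Monk, *Multilevel discretization of symmetric saddle point systems without the discrete LBB condition*, Appl. Numer. Math., 62 (2012), pp. 667–681.

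[6] C. Bacuta, V. Nistor, and L. T. Zikatanov, *Improving the rate of convergence of "high order finite elements" on polygons and domains with cusps*, Numer. Math., 100 (2005), pp. 165–184.

[7] E. Bänsch, P. Morin, and R. H. Nochetto, *An adaptive Uzawa FEM for the Stokes problem: Convergence without the inf-sup condition*, SIAM J. Numer. Anal., 40 (2002), pp. 1207–1229.

[8] C. Bernardi and G. Raugel, *Analysis of some finite elements for the Stokes problem*, Math. Comp., 44 (1985), pp. 71–79.

[9] C. de Boor and R. DeVore, *Approximation by smooth multivariate splines*, Trans. Amer. Math. Soc., 276 (1983), pp. 775–788.

[10] J. J. Brannick, H. Li, and L. T. Zikatanov, *Uniform convergence of the multigrid V-cycle on graded meshes for corner singularities*, Numer. Linear Algebra Appl., 15 (2008), pp. 291–306.

[11] F. Brezzi and J. Pitkäranta, *On the stabilization of finite element approximations of the Stokes equations*, in Efficient Solutions of Elliptic Systems, Vieweg, Braunschweig, 1984, pp. 11–19.

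[12] S. Dahlke, W. Dahmen, and K. Urban, *Adaptive wavelet methods for saddle point problems—optimal convergence rates*, SIAM J. Numer. Anal., 40 (2002), pp. 1230–1262.

[13] G. Di Fratta, T. Führer, G. Gantner, and D. Praetorius, *Adaptive Uzawa algorithm for the Stokes equation*, ESAIM Math. Model. Numer. Anal., 53 (2019), pp. 1841–1870.

[14] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[15] R. S. Falk and J. T. King, *A penalty and extrapolation method for the stationary Stokes equations*, SIAM J. Numer. Anal., 13 (1976), pp. 814–829.

[16] P. E. Farrell, M. Neilan, C. Parker, and L. R. Scott, *On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems*, arXiv:2605.27069, 2026.

[17] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., 91 (2022), pp. 2059–2094.

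[18] M. Fortin and R. Glowinski, *Augmented Lagrangian Methods*, North–Holland, Amsterdam, 1983.

[19] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer-Verlag, Berlin, 1986.

[20] M. Griebel, M. Schneider, and C. Zenger, *A combination technique for the solution of sparse grid problems*, in Iterative Methods in Linear Algebra, North–Holland, Amsterdam, 1992, pp. 263–281.

[21] B. Guo and C. Schwab, *Analytic regularity of Stokes flow on polygonal domains in countably weighted Sobolev spaces*, J. Comput. Appl. Math., 190 (2006), pp. 487–519.

[22] Y. Kondratyuk and R. Stevenson, *An optimal adaptive finite element method for the Stokes problem*, SIAM J. Numer. Anal., 46 (2008), pp. 747–775.

[23] V. A. Kozlov, V. G. Maz'ya, and J. Rossmann, *Elliptic Boundary Value Problems in Domains with Point Singularities*, AMS, Providence, RI, 1997.

[24] V. A. Kozlov, V. G. Maz'ya, and J. Rossmann, *Spectral Problems Associated with Corner Singularities of Solutions to Elliptic Equations*, AMS, Providence, RI, 2001.

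[25] G. G. Lorentz, *Approximation by incomplete polynomials (problems and results)*, in Padé and Rational Approximation, Academic Press, New York, 1977, pp. 289–302.

[26] J. Qin, *On the Convergence of Some Low Order Mixed Finite Elements for Incompressible Fluids*, Ph.D. thesis, Pennsylvania State University, 1994.
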